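\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Sharp worst-case constants for density estimation\\ under a Monte Carlo error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Particle filters approximate a posterior distribution by a random measure. Their standard guarantee is that the integral of a bounded real function $f$ has root mean square error at most $\eps\|f\|_\infty$, where $\eps=c/\sqrt N$. An independent sample of size $\eps^{-2}$ has the same guarantee. Crisan and M\'{\i}guez observed that bounds of this type suffice for kernel estimation of the posterior density. We determine what the guarantee is worth in mean integrated square error (MISE). For smooth densities, nonnegative second order kernels and a wide range of bandwidths, the worst-case asymptotic MISE is given by the classical formula with the variance multiplied by a factor between $1$ and $\pi^2/8$. The factor depends on the kernel. In dimension one this makes the uniform kernel, and not the Epanechnikov kernel, the unique best nonnegative kernel. We also find the asymptotic minimax risk over all estimators on Sobolev balls of integer order $s$ in $\R^d$, provided that either $d>2s$ and the densities are uniformly bounded, or the measure has bias $o(\eps)$. The risk is Pinsker's bound for the sample size $\eps^{-2}/\kappa_{s,d}$, where $\kappa_{s,d}>1$ and $\kappa_{s,d}\to\pi^2/8$ as $d\to\infty$. This limit rests on a sharp dimension-free inequality between the $L_1$ and $L_2$ norms of periodic eigenfunctions of the Laplacian.
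\end{abstract}

\section{Introduction}

\subsection{Background}

Let $\{X_t\}_{t\ge0}$ be a hidden Markov chain in $\R^d$, and let $\pi_t$ be the law of $X_t$ given the observations up to time $t$. A particle filter \cite{GSS} replaces $\pi_t$ by the empirical measure $\pi_t^N$ of $N$ dependent random points. The basic guarantee for this algorithm, and for many of its variants, is
\begin{equation}\label{MC}
E\Big[\Big(\int f\,d\pi_t^N-\int f\,d\pi_t\Big)^2\Big]\le \eps^2\|f\|_\infty^2,
\qquad \eps=\frac{c}{\sqrt N},
\end{equation}
for every bounded real function $f$.

Crisan and M\'{\i}guez \cite{CM} estimated the density of $\pi_t$ by smoothing $\pi_t^N$ with a kernel of bandwidth $h$. They emphasize that their analysis uses nothing about the algorithm beyond moment bounds of the type \eqref{MC} (see \cite[Sections 4.3 and 6]{CM}). They compare their bounds with the classical asymptotic formula for the mean integrated square error (MISE) \cite{WJ}. They also caution that the optimality of the Epanechnikov kernel \cite{Ep} is a theorem about independent samples \cite[Section 3.1]{CM}.

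The MISE bound of order $h^4$ in \cite[Theorem 4.6]{CM} requires $N\ge h^{-2(d+2)}$. Coufal \cite{Co14} applied \eqref{MC} to complex exponentials and recovered the classical rate on Sobolev classes. He later gave lower bounds of the same order \cite{Co19}. If one starts from real test functions and splits the exponentials into sines and cosines, this argument gives twice the classical variance.

Rates in MISE therefore do not distinguish a measure satisfying \eqref{MC} from an independent sample. A finer comparison is available, because an independent sample of size $n$ satisfies \eqref{MC} with $\eps=n^{-1/2}$ and with no smaller value. Is every random measure that satisfies \eqref{MC} as good, for density estimation, as $\eps^{-2}$ independent draws? If not, how much can be lost, and which kernel should be used? To our knowledge these questions have not been considered before.

\subsection{Contributions}

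We first compute the worst-case MISE of a kernel estimator over all random measures that satisfy \eqref{MC}. For a smooth density, a nonnegative second order kernel $\phi$, and $h\to0$ with $\eps^2h^{-d}\log(1/h)\to0$, it is asymptotically
\[
Bh^4+\kappa(\phi)\,\|\phi\|_2^2\,\eps^2h^{-d}
\]
(Theorem \ref{thMISE}). Here $Bh^4$ is the usual squared bias and $\kappa(\phi)$ is the value of a variational problem. The classical formula has $1$ in place of $\kappa(\phi)$. When $c$ is large, the worst case is nearly attained by the bootstrap filter of a suitable model, which depends on $N$ (Proposition \ref{prBoot}).

The factor $\kappa(\phi)$ lies between $1$ and $\pi^2/8$. It equals $1$ for the uniform kernel on a cube and exceeds $1$ for every kernel with a square integrable gradient. For the Gaussian kernel it tends to $\pi^2/8$ as $d\to\infty$ (Theorem \ref{thKappa}). The upper bound is elementary, and $8/\pi^2$ is also the known ratio for rounding planar unit vectors to signs in the positive semidefinite Grothendieck problem \cite{BOV}. The difficulty is to approach the bound on a whole shell of frequencies at once. For this we prove that every real periodic solution of $\Delta u=-u$, in any dimension, satisfies
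\begin{equation}\label{eig}
\av{|u|}\le\frac{\sqrt8}{\pi}\,\av{u^2}^{1/2},
\end{equation}
where $\av{\cdot}$ is the mean over a period. Plane waves give equality. The proof borrows Bochner's identity and the comparison with the sine function from the gradient estimates of Payne and Stakgold \cite{PS} and Zhong and Yang \cite{ZY}. Those estimates involve $\sup|u|$ and use the maximum principle, whereas we need an integral identity. We know of no earlier statement of \eqref{eig}.

There are two applications. For $d=1$, the uniform kernel is the unique nonnegative second order kernel, up to scale, that minimizes the worst-case asymptotic MISE (Theorem \ref{thBox}). The proof uses the triangle inequality for covariances of two-valued processes, which is classical \cite{McM,Mat}.

The second application concerns arbitrary estimators on a Sobolev ball of integer order $s$. Assume that $d>2s$ and the densities are uniformly bounded, or else that the measure has bias $o(\eps)$. Then the minimax risk is asymptotically Pinsker's bound \cite{Pin,Sch} for $\eps^{-2}/\kappa_{s,d}$ observations, with $1<\kappa_{s,d}\le\pi^2/8$ and $\kappa_{s,d}\to\pi^2/8$ as $d\to\infty$ (Theorem \ref{thMinimax}). In this sense \eqref{MC} is worth strictly fewer than $\eps^{-2}$ independent draws and at least $8/\pi^2\approx81\%$ of them, and the latter fraction is the best one valid in all dimensions.

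All of these are worst-case statements. For a particular model, the MISE may be much smaller than \eqref{MC} alone can guarantee.

\subsection{Organization of the paper}

Section \ref{s2} introduces the notation and the class of random measures. Section \ref{s3} describes the spectra of their errors. Section \ref{s4} contains the results on kernel estimators, and Section \ref{s5} the two applications. Section \ref{s6} is a summary. Two lemmas are proved in the appendices.

\section{Particle filters and Monte Carlo bounds}\label{s2}

\subsection{Notation}

\begin{itemize}
\item \emph{Measures and functions.} We write $(f,\mu)=\int f\,d\mu$ and identify an integrable function, such as a probability density function (pdf), with the measure it defines. The Lebesgue norms on $\R^d$ are $\|\cdot\|_r$. We set $\phi_h(x)=h^{-d}\phi(x/h)$ and $\check\phi(x)=\phi(-x)$. Kernels and test functions are real and Borel.
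\item \emph{Fourier transforms.} We write $\hat\mu(\omega)=\int e^{i\omega\cdot x}\mu(dx)$ and $I(g)=(2\pi)^{-d}\int g(\omega)\,d\omega$, so that $\|\phi\|_2^2=I(|\hat\phi|^2)$. For an integer $s\ge1$, the array of all $d^s$ partial derivatives of order $s$ is $\nabla^su$, and
\[
|u|_s^2=\int|\nabla^su|^2\,dx=I(|\omega|^{2s}|\hat u|^2).
\]
\item \emph{Periodic functions.} The mean of a periodic function is $\av f$. A function on $\T^d=\R^d/\Z^d$ has Fourier coefficients $f_j=\av{fe^{-2\pi ij\cdot x}}$, $j\in\Z^d$.
\end{itemize}

\subsection{Particle filters}

A state-space model is given by an initial law $\tau_0$, transition kernels $\tau_t$, and likelihoods $g_t$ determined by fixed observations. The bootstrap filter starts from $N$ independent draws $x_0^{(i)}$ from $\tau_0$. At time $t\ge1$ it draws $\bar x_t^{(i)}$ from $\tau_t(\cdot\,|\,x_{t-1}^{(i)})$. It then selects $x_t^{(1)},\dots,x_t^{(N)}$ independently among the $\bar x_t^{(i)}$, with probabilities proportional to $g_t(\bar x_t^{(i)})$. The empirical measure of the selected points is $\pi_t^N$. If the likelihoods are positive and bounded, then \eqref{MC} holds with a constant $c=c_t$ independent of $N$ \cite[Proposition 2.1]{CM}.

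\subsection{Random measures with Monte Carlo accuracy}

\begin{definition}
Let $p$ be a pdf and $\eps>0$. The class $\cM(p,\eps)$ consists of the random probability measures $\mu$ on $\R^d$ such that
\[
E[(f,\mu-p)^2]\le\eps^2\|f\|_\infty^2\qquad\text{for every bounded real }f.
\]
For $0\le b\le\eps$, the subclass $\cM(p,\eps,b)$ is defined by the additional bias bound $|E(f,\mu-p)|\le b\|f\|_\infty$.
\end{definition}

Note that $\cM(p,\eps,\eps)=\cM(p,\eps)$. The empirical measure of $n$ independent draws from $p$ lies in $\cM(p,n^{-1/2},0)$. A test function with values $\pm1$ and mean zero shows that $n^{-1/2}$ cannot be lowered. For the bootstrap filter at a fixed time one has $b=O(1/N)=o(\eps)$; see, for example, \cite{CMR}.

\section{Kernel smoothing of a random measure}\label{s3}

Throughout the paper we put
\[
v=\eps^2h^{-d}.
\]

\subsection{Error spectra}

\begin{definition}
The set $\cW$ consists of the continuous even functions $w:\R^d\to[0,\infty)$ such that
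\begin{equation}\label{W}
\sum_{j\in\Z^d}w(aj)|f_j|^2\le1\qquad\text{for all }a>0\text{ and all }f:\T^d\to[-1,1].
\end{equation}
For a nonzero $\phi\in L_2$ we define
\[
V(\phi)=\sup_{w\in\cW}I(w|\hat\phi|^2),\qquad \kappa(\phi)=\frac{V(\phi)}{\|\phi\|_2^2}.
\]
\end{definition}

By Parseval's identity, $1\in\cW$. The set $\cW$ is invariant under dilations, so $V(\phi_h)=h^{-d}V(\phi)$. It also contains every continuous, even, nonnegative function that lies below one of its members.

\begin{lemma}\label{lmW}
\begin{itemize}
\item[(a)] It is enough to check \eqref{W} for functions $f$ with values $\pm1$.
\item[(b)] Every $w\in\cW$ satisfies $w\le\pi^2/8$.
\item[(c)] If $\mu\in\cM(p,\eps)$, then $w=\eps^{-2}E|\hat\mu-\hat p|^2$ belongs to $\cW$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The sum in \eqref{W} is convex in $f$, and $f=E[\operatorname{sign}(f-\xi)]$ when $\xi$ is uniform on $[-1,1]$.

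(b) For $j\ne0$, the function $f(x)=\operatorname{sign}\cos(2\pi j\cdot x)$ has $f_j=f_{-j}=2/\pi$. Hence $w(aj)\le\pi^2/8$. The points $aj$ are dense in $\R^d$.

(c) The function $w$ is even, and it is continuous by dominated convergence. Given $f$ and $a$, put
\[
F(y)=\int f\Big(y+\frac{ax}{2\pi}\Big)(\mu-p)(dx),\qquad y\in\T^d.
\]
Then $E[F(y)^2]\le\eps^2$ for each $y$, and $F_j=f_j\,(\hat\mu-\hat p)(aj)$. Integrating over $y$ and using Parseval's identity gives \eqref{W}.
\end{proof}

Part (c) and Plancherel's identity show that, for all $\phi\in L_2$, $h>0$ and $\mu\in\cM(p,\eps)$,
\begin{equation}\label{var}
E\|\phi_h*(\mu-p)\|_2^2\le\eps^2V(\phi_h)=V(\phi)\,v.
\end{equation}
If $p\in L_2$ and $\beta_h=\phi_h*p-p$, the MISE splits as
\begin{equation}\label{split}
E\|\phi_h*\mu-p\|_2^2=\|\beta_h\|_2^2+E\|\phi_h*(\mu-p)\|_2^2+2E(\check\phi_h*\beta_h,\mu-p).
\end{equation}

We shall produce elements of $\cW$ from the following observation. For $f:\T^d\to\{-1,1\}$ and $a>0$, let
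\begin{equation}\label{gamma}
\gamma(x)=\sum_j|f_j|^2\big(1-\cos(aj\cdot x)\big)=\Big\langle\Big|f-f\Big(\cdot+\frac{ax}{2\pi}\Big)\Big|\Big\rangle .
\end{equation}
The second equality holds because $1-zz'=|z-z'|$ for $z,z'\in\{-1,1\}$. It follows that
\begin{equation}\label{tri}
\gamma(x+y)\le\gamma(x)+\gamma(y).
\end{equation}

\subsection{Random perturbations with a prescribed spectrum}

We work in the following asymptotic regime.

\medskip\noindent\textbf{A.1.} \emph{The parameters satisfy $h\to0$ and $v\log(1/h)\to0$.}\medskip

Let $\cC$ be the set of continuous, even, nonnegative functions with compact support in $\R^d\setminus\{0\}$. Let $\cW_0$ be the set of $w\in\cC$ such that $w/\theta\in\cW$ for some $\theta\in(0,1)$. Multiplying members of $\cW$ by cutoff functions shows that
\begin{equation}\label{V0}
V(\phi)=\sup_{w\in\cW_0}I(w|\hat\phi|^2).
\end{equation}

For $\sigma\in\cC$, let $G^\sigma$ be the centred Gaussian trigonometric polynomial on $\T^d$ with covariance
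\[
E[G^\sigma(x)G^\sigma(y)]=\eps^2\sum_j\sigma(2\pi hj)\cos\big(2\pi j\cdot(x-y)\big).
\]
Its coefficients in the real orthonormal trigonometric basis are independent, with variances $\eps^2\sigma(2\pi hj)$.

Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$. For a function $u$ on $\T^d$, put
\[
\bar u=\frac{\int\chi u\,dx}{\int\chi\,dx},\qquad \cL u=\chi\,(u-\bar u).
\]
Thus $\cL u$ is a function on $\R^d$ which is supported in the unit cube and has integral zero.

\begin{lemma}\label{lmG}
Assume A.1, fix $\sigma\in\cC$ and let $G=G^\sigma$.
\begin{itemize}
\item[(a)] $\|\cL G\|_\infty\to0$ in probability.
\item[(b)] If $\sigma\in\cW_0$ and $h$ is small enough, then $E[(f,\cL G)^2]\le\eps^2\|f\|_\infty^2$ for all bounded $f$.
\item[(c)] For $\phi\in L_1$ and an integer $s\ge1$, the following limits hold in probability:
\begin{gather*}
v^{-1}\|\phi_h*\cL G\|_2^2\to\|\chi\|_2^2\,I(\sigma|\hat\phi|^2),\qquad
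v^{-1}\|\cL G\|_2^2\to\|\chi\|_2^2\,I(\sigma),\\
v^{-1}h^{2s}\av{|\nabla^sG|^2}\to I(|\omega|^{2s}\sigma).
\end{gather*}
\end{itemize}
\end{lemma}

The proof is in Appendix \ref{apA}.

\section{Worst-case error of the approximations}\label{s4}

\subsection{Mean integrated square error}

We make the usual assumptions on the kernel and the density.

\medskip\noindent\textbf{A.2.} \emph{The kernel $\phi$ is a square integrable pdf with mean zero and finite covariance matrix $\Sigma$.}

\medskip\noindent\textbf{A.3.} \emph{The pdf $p$ is continuous and $|p|_2<\infty$.}\medskip

Assumption A.3 implies $p\in L_2$, since $|\hat p|\le1$. We set $\beta=\frac12\sum_{i,l}\Sigma_{il}\,\partial_i\partial_lp$ and $B=\|\beta\|_2^2$.

\begin{theorem}\label{thMISE}
Under A.1, A.2 and A.3,
\[
\sup_{\mu\in\cM(p,\eps)}E\|\phi_h*\mu-p\|_2^2=Bh^4+V(\phi)\,v+o(h^4+v).
\]
The same formula holds for the supremum over the unbiased class $\cM(p,\eps,0)$.
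\end{theorem}

\begin{proof}
We have $h^{-2}(\hat\phi(h\omega)-1)\to-\frac12\omega^\top\Sigma\omega$, and the left side is bounded in modulus by $\frac12\omega^\top\Sigma\omega$. By dominated convergence, $h^{-2}\beta_h\to\beta$ in $L_2$. The first term in \eqref{split} is therefore $Bh^4+o(h^4)$.

Consider the third term. Given $\delta>0$, choose a bounded function $\beta'$ such that $\|h^{-2}\beta_h-\beta'\|_2\le\delta$ for small $h$. Then
\[
\|\check\phi_h*\beta_h\|_\infty\le h^2\big(\|\beta'\|_\infty+\delta h^{-d/2}\|\phi\|_2\big).
\]
Since $\delta$ is arbitrary, this norm is $o(h^{2-d/2})$. The third term is thus $o(h^2\sqrt v)=o(h^4+v)$, uniformly in $\mu$. Together with \eqref{var}, this proves the upper bound.

For the lower bound, note that the statement is unaffected by translations and dilations of $\R^d$. We may therefore assume that $p\ge c_0>0$ on $[0,1]^d$. Take $w\in\cW_0$ and $G=G^w$, and define
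\begin{equation}\label{worst}
q=p+1_{\mathcal E}\,\cL G,\qquad \mathcal E=\{\|\cL G\|_\infty\le c_0\}.
\end{equation}
This is a random pdf. Its mean is $p$, because $G$ and $-G$ have the same law. By Lemma \ref{lmG}(b), $q\in\cM(p,\eps,0)$ for small $h$. Parts (a) and (c) of that lemma and Fatou's lemma give
\[
\liminf\,v^{-1}E\|\phi_h*(q-p)\|_2^2\ge\|\chi\|_2^2\,I(w|\hat\phi|^2).
\]
We can take $\|\chi\|_2$ arbitrarily close to $1$, so \eqref{V0} completes the proof.
\end{proof}

\begin{remark}
It matters that the test functions are real, as they are in \cite{CM}. If \eqref{MC} is assumed for complex $f$ with the same $\eps$, then $E|\hat\mu-\hat p|^2\le\eps^2$, and the argument of \cite{Co14} gives \eqref{var} with $\|\phi\|_2^2$ in place of $V(\phi)$.
\end{remark}

\subsection{Bootstrap filters near the worst case}

The factor $\kappa(\phi)$ also appears when the random measure is required to come from a particle filter. The models below depend on $N$ and include transitions that leave the state unchanged.

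\begin{proposition}\label{prBoot}
Assume A.2 and A.3. Let $c>\sqrt2$, and let $h=h(N)\to0$ with $Nh^d/\log(1/h)\to\infty$. For each large $N$ there are a state-space model and a time $T$ such that $\pi_T$ has density $p$, the bootstrap filter satisfies $\pi_T^n\in\cM(p,c/\sqrt n,0)$ for every $n\ge1$, and
\[
E\|\phi_h*\pi_T^N-p\|_2^2=Bh^4+\frac{(c^2-2)V(\phi)+2\|\phi\|_2^2}{Nh^d}+o\Big(h^4+\frac1{Nh^d}\Big).
\]
\end{proposition}

\begin{proof}
Choose integers $T=o(N)$ with $Th^d/\log(1/h)\to\infty$, and put $\eta^2=(c^2-2)/T$. Then A.1 holds with $\eta$ in place of $\eps$. By the preceding proof there are random pdfs $q\in\cM(p,\eta,0)$ of the form \eqref{worst} such that
\[
E\|\phi_h*(q-p)\|_2^2=(V(\phi)+o(1))\,\eta^2h^{-d}.
\]
Each $q$ is a function of finitely many Gaussian variables. It can therefore be realized as a measurable function $q(X_0,\cdot)$ of a point $X_0$ that is uniform on $[0,1]^d$.

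Let $X_t=X_{t-1}$ for $1\le t<T$, draw $X_T$ from $q(X_{T-1},\cdot)$, and let the observations be independent of the states. Then $\pi_T$ has density $p$. All resampling weights are equal, so the genealogy of the particles is independent of the initial points and of the randomness used in the transitions. In particular, each final particle has density $p$.

Run the filter with $n$ particles and pick two final indices uniformly and independently. They are copies of the same $\bar x_T^{(i)}$ with probability $a_n=1-(1-1/n)^2$. They come from different $\bar x_T^{(i)}$, but have the same ancestor at time $0$, with probability
\[
a_n'=(1-1/n)^2\big(1-(1-1/n)^{T-1}\big)\le T/n.
\]
In the remaining case their positions are independent. Hence, whenever $(f^2,p)<\infty$,
\begin{equation}\label{coal}
E[(f,\pi_T^n-p)^2]=a_n\big((f^2,p)-(f,p)^2\big)+a_n'\,E[(f,q-p)^2].
\end{equation}
For bounded $f$ this is at most $(2+T\eta^2)\|f\|_\infty^2/n=c^2\|f\|_\infty^2/n$.

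Finally, take $n=N$ and $f=\phi_h(x-\cdot)$ in \eqref{coal}, and integrate over $x$. The result is
\[
a_N\big(h^{-d}\|\phi\|_2^2-\|\phi_h*p\|_2^2\big)+a_N'\,(V(\phi)+o(1))\,\eta^2h^{-d}.
\]
Since $a_N\sim2/N$, $a_N'\sim T/N$ and $\|\phi_h*p\|_2\le\|p\|_2$, the claim follows from \eqref{split}.
\end{proof}

\subsection{The size of the factor $\kappa$}

The main tool is an inequality for approximate eigenfunctions, with constants independent of the dimension.

\begin{lemma}\label{lmE}
Let $u$ be a smooth real function on $\R^d$, periodic with respect to a lattice of full rank, and let $\zeta=\Delta u+u$. Then
\[
\av{|u|}\le\frac2\pi\Big\langle\sqrt{u^2+|\nabla u|^2}\Big\rangle+\av{|\zeta|}+\av{|\nabla\zeta|}.
\]
\end{lemma}

The proof is in Appendix \ref{apB}. If $\zeta=0$, then $\av{|\nabla u|^2}=\av{u^2}$, and the Cauchy--Schwarz inequality yields \eqref{eig}.

\begin{corollary}\label{coShell}
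For $f:\T^d\to[-1,1]$, $a>0$ and $0\le\delta<1$,
\[
\sum_{j:\ 1-\delta\le|aj|^2\le1}|f_j|^2\le\Big(\frac{\sqrt8}{\pi}+2\delta\Big)^2 .
\]
\end{corollary}

\begin{proof}
Call the sum $S$, and let $u(x)=\sum f_je^{iaj\cdot x}$, summed over the same indices. Then $u$ is real and
\[
S=\av{u^2}=\av{u\,f(a\,\cdot/2\pi)}\le\av{|u|}.
\]
Parseval's identity gives $\av{|\nabla u|^2}\le S$, $\av{\zeta^2}\le\delta^2S$ and $\av{|\nabla\zeta|^2}\le\delta^2S$. Lemma \ref{lmE} and the Cauchy--Schwarz inequality now give $S\le\frac2\pi\sqrt{2S}+2\delta\sqrt S$.
\end{proof}

Thus a function bounded by $1$ cannot have more energy on a sphere $\{|j|=\rho\}$, $\rho>0$, than a square wave has on a single pair of frequencies.

\begin{theorem}\label{thKappa}
Let $\phi\in L_2$ be nonzero.
\begin{itemize}
\item[(a)] We have $1\le\kappa(\phi)\le\pi^2/8$.
\item[(b)] The uniform kernel $\phi_{\rm U}=1_{[-1/2,1/2]^d}$ has $\kappa(\phi_{\rm U})=1$.
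\item[(c)] If $|\phi|_1<\infty$, then $\kappa(\phi)>1$.
\item[(d)] Let $\nu$ be the probability measure with density proportional to $|\hat\phi|^2$. For all $\rho>0$ and $0<\delta<1$,
\[
\kappa(\phi)\ge\Big(\frac{\sqrt8}{\pi}+2\delta\Big)^{-2}\,\nu\big\{(1-\delta)\rho^2<|\omega|^2<\rho^2\big\}.
\]
In particular, for the standard Gaussian kernel, $\kappa\to\pi^2/8$ as $d\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) This follows from $1\in\cW$ and Lemma \ref{lmW}(b).

(b) Divide $\T^d$ into $m^d$ equal cubes and let $f$ take independent symmetric signs on them. Then $E|f_j|^2=m^{-d}|\hat\phi_{\rm U}(2\pi j/m)|^2$. Taking $a=2\pi/m$ in \eqref{W} gives
\[
m^{-d}\sum_j\big(w|\hat\phi_{\rm U}|^2\big)(2\pi j/m)\le1,\qquad w\in\cW.
\]
These are Riemann sums of a continuous nonnegative function. Letting $m\to\infty$ gives $I(w|\hat\phi_{\rm U}|^2)\le1=\|\phi_{\rm U}\|_2^2$.

(c) For $x\in\R^d$ put
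\[
w_x(\omega)=1+\tfrac12\cos(\omega\cdot x)\big(1-\cos(\omega\cdot x)\big)\ge0.
\]
If $f$ has values $\pm1$, then \eqref{gamma} and \eqref{tri} give
\[
\sum_jw_x(aj)|f_j|^2=1-\tfrac14\big(2\gamma(x)-\gamma(2x)\big)\le1.
\]
Hence $w_x\in\cW$. Take $x=(t,0,\dots,0)$ and let $t\to0$. By dominated convergence,
\[
t^{-2}I\big((w_x-1)|\hat\phi|^2\big)\to\tfrac14I(\omega_1^2|\hat\phi|^2)>0.
\]

(d) By Corollary \ref{coShell}, $\cW$ contains every continuous even function that takes values in $[0,(\sqrt8/\pi+2\delta)^{-2}]$ and vanishes outside the shell in the statement. The inequality follows by monotone convergence. For the Gaussian kernel, $\nu$ has independent $N(0,1/2)$ coordinates. With $\rho^2=(1+\delta)d/2$, the measure of the shell tends to $1$ by the law of large numbers. Now let $\delta\to0$.
\end{proof}

\section{Applications}\label{s5}

\subsection{The optimal kernel}

Let $d=1$ and $h=a\eps^{2/5}$. Under A.2 and A.3, Theorem \ref{thMISE} and minimization over $a$ give
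\begin{equation}\label{opt}
\min_{a>0}\ \lim_{\eps\to0}\ \eps^{-8/5}\sup_{\mu\in\cM(p,\eps)}E\|\phi_h*\mu-p\|_2^2
=\frac54\,\|p''\|_2^{2/5}\big(V(\phi)\sqrt\Sigma\big)^{4/5}.
\end{equation}
For independent samples, $\|\phi\|_2^2$ appears in place of $V(\phi)$, and the Epanechnikov kernel is the minimizer.

\begin{theorem}\label{thBox}
If $d=1$ and $\phi$ satisfies A.2, then
\[
V(\phi)\sqrt\Sigma\ge\frac1{\sqrt{12}},
\]
with equality if and only if $\phi$ is the uniform pdf on a symmetric interval. In particular, the uniform kernels are the only minimizers of \eqref{opt} among kernels satisfying A.2.
\end{theorem}

\begin{proof}
The product $V(\phi)\sqrt\Sigma$ is invariant under dilations, so we assume that $\Sigma=1/12$, the variance of $\phi_{\rm U}$. By Theorem \ref{thKappa}(b), $V(\phi_{\rm U})=1$. It is therefore enough to find a strictly positive $w\in\cW$ such that
\begin{equation}\label{cert}
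I(w|\hat\phi|^2)\ge1+I\big(w|\hat\phi-\hat\phi_{\rm U}|^2\big).
\end{equation}
We take $w=\hat W$, where
\[
W(x)=3(1-|x|)(1-2|x|)\,1_{[-1,1]}(x).
\]

We first check positivity. We have $w(0)=\int W=1$, and integration by parts gives
\[
w(\omega)=\frac6{\omega^2}\Big(3+\cos\omega-\frac{4\sin\omega}{\omega}\Big).
\]
The function $\omega-4\sin\omega/(3+\cos\omega)$ vanishes at $0$ and has derivative $(1-\cos\omega)(5-\cos\omega)/(3+\cos\omega)^2$. It is thus positive for $\omega>0$, and so $w>0$ everywhere.

Next we show that $w\in\cW$. If $f$ has values $\pm1$ and $\gamma$ is given by \eqref{gamma}, then
\[
\sum_jw(aj)|f_j|^2=\int W(x)(1-\gamma(x))\,dx=1-2\int_0^1W(x)\gamma(x)\,dx.
\]
On $[0,1]$ we have $W(y)=2\int_y^13(1-x)\,dx-3y(1-y)$. Fubini's theorem and \eqref{tri} then give
\[
\int_0^1W\gamma\,dx=\int_0^13(1-x)\int_0^x\big(\gamma(y)+\gamma(x-y)-\gamma(x)\big)\,dy\,dx\ge0.
\]
By Lemma \ref{lmW}(a), $w\in\cW$.

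It remains to prove \eqref{cert}. Let $u=W*\phi_{\rm U}$. From $\int_0^yW=3y-\frac92y^2+2y^3$ for $0\le y\le1$, we obtain
\[
u(x)-\Big(\frac54-3x^2\Big)=
\begin{cases}
0,&|x|\le\frac12,\\
\frac{15}2y^2-2y^3,&|x|=\frac12+y,\ 0\le y\le1,\\
3x^2-\frac54,&|x|\ge\frac32.
\end{cases}
\]
All three expressions are nonnegative. Hence $\int u\phi\ge\frac54-3\Sigma=1$ and $\int u\phi_{\rm U}=1$. By Plancherel's identity,
\[
I(w|\hat\phi|^2)-I\big(w|\hat\phi-\hat\phi_{\rm U}|^2\big)=2\int u\phi-\int u\phi_{\rm U}\ge1 .\qedhere
\]
\end{proof}

\begin{remark}
With independent samples, the Epanechnikov kernel improves on the uniform kernel by the factor $5\sqrt5/(6\sqrt3)\approx1.076$ in sample size. Theorem \ref{thBox} shows that its factor $\kappa$ is larger than this gain.
\end{remark}

\subsection{Minimax estimation}

Fix an integer $s\ge1$, $L>0$ and $K\in(0,\infty]$. Let $\cS$ be the set of pdfs with $|p|_s\le L$ and $\|p\|_\infty\le K$. For $b=b(\eps)\in[0,\eps]$, define
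\[
\mathcal R(\eps)=\inf_{\tilde p}\ \sup_{p\in\cS}\ \sup_{\mu\in\cM(p,\eps,b)}E\|\tilde p(\mu)-p\|_2^2 .
\]
The infimum is over all measurable, possibly randomized, estimators based on one realization of $\mu$. They may depend on $s$, $L$, $K$, $\eps$ and $b$.

Let $\phi^*$ be Pinsker's kernel, whose Fourier transform is
\[
\varphi(\omega)=(1-|\omega|^s)_+ .
\]
Put $\kappa_{s,d}=\kappa(\phi^*)$. Pinsker's bound for $n$ independent observations is
\begin{align*}
\mathcal P(n)&=\min_{h>0}\Big\{L^2h^{2s}+\frac{\|\phi^*\|_2^2}{nh^d}\Big\}\\
&=\frac{2s+d}{d}\,L^{2d/(2s+d)}\Big(\frac{d\,\|\phi^*\|_2^2}{2sn}\Big)^{2s/(2s+d)}.
\end{align*}

\begin{theorem}\label{thMinimax}
Assume one of the following conditions:
\begin{itemize}
\item[(i)] $d>2s$ and $K<\infty$, with no restriction on $b$;
\item[(ii)] $b=o(\eps)$.
\end{itemize}
Then, for fixed $s$, $d$, $L$ and $K$,
\[
\mathcal R(\eps)=(1+o(1))\,\mathcal P\Big(\frac{1}{\kappa_{s,d}\,\eps^2}\Big)\qquad\text{as }\eps\to0.
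\]
Moreover, $1<\kappa_{s,d}\le\pi^2/8$, and $\kappa_{s,d}\to\pi^2/8$ as $d\to\infty$ with $s$ fixed.
\end{theorem}

\begin{proof}
The statements about $\kappa_{s,d}$ follow from Theorem \ref{thKappa}. For the limit, note that under $\nu$ the radius $|\omega|$ has density proportional to $(1-r^s)^2r^{d-1}$ on $[0,1]$. This law concentrates at $1$ as $d\to\infty$, so part (d) applies with $\rho=1$.

Write $V=V(\phi^*)$ and choose $h$ so that
\begin{equation}\label{bal}
L^2h^{2s}=\frac d{2s}\,Vv.
\end{equation}
This choice minimizes $L^2h^{2s}+Vv$. We must therefore prove that $\mathcal R(\eps)\sim(1+\frac d{2s})Vv$. Both $v$ and $h^{2s}$ are of order $\eps^{4s/(2s+d)}$, so A.1 holds.

\emph{Upper bound.} Given $\delta>0$, choose an even $\hat\phi\in C_c^\infty$ with $\varphi\le\hat\phi\le1$ and $I(\hat\phi^2-\varphi^2)\le\delta$. One can mollify $\min\{1,(1+\eta-|\omega|^s)_+\}$ for a small $\eta>0$. Then $\phi\in L_1\cap L_2$ and $V(\phi)\le V+\pi^2\delta/8$. Since $0\le1-\hat\phi\le|\omega|^s$, we have $\|\beta_h\|_2\le Lh^s$ for all $p\in\cS$.

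In case (i), the last term of \eqref{split} is at most $2\eps K\|\phi\|_1(1+\|\phi\|_1)$. This is $o(v)$ because $4s<2s+d$. In case (ii), the same term is at most $2bh^{-d/2}\|\phi\|_2Lh^s=o(v)$. In both cases \eqref{var} gives
\[
\mathcal R(\eps)\le L^2h^{2s}+\big(V+\pi^2\delta/8+o(1)\big)v,
\]
and $\delta$ is arbitrary.

The lower bound follows Pinsker's method of Gaussian priors \cite{Pin}. Here the noise spectrum must be chosen as well as the prior.

\emph{Choice of the noise.} By \eqref{V0}, there is $w\in\cW_0$ with $I(w\varphi^2)\ge V-\delta$. Put $J=I(w\varphi(1-\varphi))$. The function
\[
t\mapsto(1-t|\omega|^s)_+^2=\varphi(t^{1/s}\omega)^2
\]
is convex, with derivative $-2\varphi(1-\varphi)$ at $t=1$. Using the scaling of $V$, we obtain
\[
V-\delta-2(t-1)J\le I\big(w\,\varphi(t^{1/s}\cdot)^2\big)\le t^{-d/s}V,\qquad t>0.
\]
The choices $t=1\pm\sqrt\delta$ show that $J=\frac d{2s}V+O(\sqrt\delta)$. Hence, for any $\lambda\in(0,1)$, we can fix $w\in\cW_0$ such that
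\begin{equation}\label{choice}
\lambda J<\frac d{2s}V,\qquad I(w\varphi)=I(w\varphi^2)+J\ge\lambda\Big(1+\frac d{2s}\Big)V.
\end{equation}

\emph{Choice of the prior.} Let $\sigma=\lambda w\varphi/(1-\varphi)$, which lies in $\cC$ because $w$ vanishes near the origin. Let $U=G^\sigma$ and $G=G^w$ be independent. Since $I(|\omega|^{2s}\sigma)=\lambda J$, Lemma \ref{lmG}(c), \eqref{bal} and \eqref{choice} give
\[
\av{|\nabla^sU|^2}\to L_0^2:=\frac{2s\lambda J}{dV}L^2<L^2\qquad\text{in probability.}
\]
All frequencies of $U$ exceed a constant multiple of $1/h$. Therefore $\av{|\nabla^iU|^2}\le Ch^{2(s-i)}\av{|\nabla^sU|^2}$ for $0\le i<s$, and Leibniz's rule yields
\[
|\cL U|_s\le(1+O(h))\av{|\nabla^sU|^2}^{1/2}.
\]

Take a Gaussian pdf $p_0$ so wide that $|p_0|_s<L-L_0$ and $\|p_0\|_\infty<K$. Let $2c_0$ be its minimum on $[0,1]^d$, and put $p_U=p_0+\cL U$. By the last two displays and Lemma \ref{lmG}(a), the events
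\[
\mathcal A=\{p_U\in\cS,\ \|\cL U\|_\infty\le c_0\},\qquad \mathcal E=\{\|\cL G\|_\infty\le c_0\}
\]
have probabilities tending to $1$. As in \eqref{worst}, for small $h$ and every value of $U$ allowed by $\mathcal A$, the random pdf $\mu_U=p_U+1_{\mathcal E}\cL G$ belongs to $\cM(p_U,\eps,0)$. The maximal risk of an estimator $\tilde p$ is thus at least
\begin{equation}\label{bayes}
E\big[1_{\mathcal A\cap\mathcal E}\,\|\tilde p(p_0+\cL Y)-p_U\|_2^2\big],\qquad Y=U+G.
\end{equation}
We set $\tilde p=0$ when its argument is not a pdf.

\emph{The posterior error.} The residual $R=U-E[U\,|\,Y]$ is independent of $Y$. Conditioning coefficient by coefficient shows that it has the law of $G^\varrho$, where
\[
\varrho=\frac{\sigma w}{\sigma+w}=\frac{\lambda w\varphi}{1-\varphi+\lambda\varphi}\ge\lambda w\varphi,\qquad\varrho\in\cC,
\]
with the convention $0/0=0$. The loss in \eqref{bayes} equals $\|\cL R-D\|_2^2$, where $D$ depends only on $Y$ and on the randomization of the estimator.

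Anderson's inequality \cite{And} states that, for a centred Gaussian vector in a Euclidean space, no ball has greater probability than the centred ball of the same radius. We condition on $D$ and project it onto the finite-dimensional space in which $\cL R$ takes its values. This gives
\[
P\{\|\cL R-D\|_2^2\le z\}\le P\{\|\cL R\|_2^2\le z\},\qquad z>0.
\]
For $z=\lambda\|\chi\|_2^2I(\varrho)v$, the right side tends to zero by Lemma \ref{lmG}(c). Hence \eqref{bayes} is at least $(1-o(1))z$, uniformly in $\tilde p$. By \eqref{choice},
\[
\mathcal R(\eps)\ge(1-o(1))\,\lambda^3\|\chi\|_2^2\Big(1+\frac d{2s}\Big)Vv.
\]
Letting $\lambda\to1$ and $\|\chi\|_2\to1$ completes the proof.
\end{proof}

\begin{remark}
The lower bounds in Theorems \ref{thMISE} and \ref{thMinimax} remain valid if $\mu$ is required to be discrete. Replace $\mu\in\cM(p,\eps,0)$ by the empirical measure of $n$ conditionally independent draws from it, with $n\eps^2\to\infty$. The new measure lies in $\cM(p,(\eps^2+1/n)^{1/2},0)$. The replacement cannot reduce the MISE of a kernel estimator, and an estimator based on the new measure is a randomized estimator based on $\mu$.
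\end{remark}

\begin{remark}
For pointwise errors, \eqref{MC} loses more than a constant. The bound of order $h$ for Lipschitz densities in \cite[Section 4.1]{CM} requires $N\ge h^{-2(d+1)}$, and this exponent cannot be improved from \eqref{MC} alone. Let $p_0$ be a Gaussian pdf and let $p_1=p_0+hg(\cdot/h)$, where $g\in C_c^\infty$, $\int g=0$ and $g(0)>0$. For small $h$ these are pdfs with bounded Lipschitz constants. If $\eps\ge h^{d+1}\|g\|_1$, the deterministic measure $p_0$ lies in both $\cM(p_0,\eps)$ and $\cM(p_1,\eps)$. Every estimator then has mean error at least $hg(0)/2$ at the origin for one of the two densities. This is the two-point argument used for contaminated samples; compare \cite{LG}.
\end{remark}

\section{Summary}\label{s6}

We have compared the Monte Carlo bound \eqref{MC} with an independent sample at the level of asymptotic constants. Under A.1--A.3, its worst-case cost for kernel estimation is the factor $\kappa(\phi)\in[1,\pi^2/8]$ in the variance. The uniform kernel does not pay this cost, and in dimension one it is the best nonnegative second order kernel. On Sobolev balls, under either condition of Theorem \ref{thMinimax}, no estimator avoids a loss, and the effective sample size tends to the fraction $8/\pi^2$ of $\eps^{-2}$ as the dimension grows.

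We have not determined the best nonnegative kernel for $d\ge2$, a closed form for $\kappa_{s,d}$, or the minimax constant when $d\le2s$ and the bias is unrestricted.

\appendix

\section{Proof of Lemma \ref{lmG}}\label{apA}

For continuous $g$ with compact support, the Riemann sums satisfy
\begin{equation}\label{riem}
h^d\sum_jg(2\pi hj)\to I(g).
\end{equation}
We regard functions supported in the unit cube also as functions on $\T^d$. Since $\sigma$ is bounded and vanishes near the origin,
\begin{equation}\label{Gbar}
E[\bar G^2]=\eps^2\Big(\int\chi\Big)^{-2}\sum_j\sigma(2\pi hj)|\chi_j|^2=o(\eps^2).
\end{equation}

(a) By \eqref{riem}, $E[G(x)^2]=O(v)$. The trigonometric polynomial $G$ has degree $O(1/h)$. By Bernstein's inequality for its derivatives, $\|G\|_\infty$ is at most twice the maximum of $|G|$ over a grid of $O(h^{-d})$ points. The Gaussian maximal inequality gives
\[
E\|G\|_\infty=O\big(\sqrt{v\log(1/h)}\big)\to0.
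\]
Finally, $\|\cL G\|_\infty\le2\|G\|_\infty$.

(b) Write $(f,\cL G)=\int f\chi G-\bar G\int f\chi$. If $\sigma/\theta\in\cW$, the first term has second moment
\[
\eps^2\sum_j\sigma(2\pi hj)|(f\chi)_j|^2\le\theta\eps^2\|f\|_\infty^2.
\]
By \eqref{Gbar}, the second term has second moment $o(\eps^2)\|f\|_\infty^2$, uniformly in $f$. The claim follows because $\theta<1$.

(c) We first compute the means. By Plancherel's identity,
\[
E\|\phi_h*(\chi G)\|_2^2=\eps^2\sum_j\sigma(2\pi hj)\,\frac1{(2\pi)^d}\int|\hat\chi(\eta)|^2\,|\hat\phi(2\pi hj+h\eta)|^2\,d\eta.
\]
The function $\hat\phi$ is bounded and uniformly continuous. The normalized integral is therefore $\|\chi\|_2^2|\hat\phi(2\pi hj)|^2+o(1)$, uniformly in $j$. By \eqref{riem},
\[
v^{-1}E\|\phi_h*(\chi G)\|_2^2\to\|\chi\|_2^2\,I(\sigma|\hat\phi|^2).
\]
By \eqref{Gbar}, the limit is the same with $\cL G$ in place of $\chi G$. The mean of the second quantity is found in the same way, with $\hat\phi$ replaced by $1$. The mean of the third is the Riemann sum \eqref{riem} for $g=|\omega|^{2s}\sigma$.

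Each of the three quantities is a nonnegative quadratic form in the standardized coefficients of $G$. Its largest eigenvalue is $O(\eps^2/v)=O(h^d)$. Indeed, $\cL$ and convolution with $\phi_h$ are bounded on $L_2$ uniformly in $h$, and $\sigma$ has compact support. The variance of such a form is at most twice the product of its mean and its largest eigenvalue. Hence the three variances tend to zero. \qed

\section{Proof of Lemma \ref{lmE}}\label{apB}

We construct a periodic vector field whose divergence dominates the difference between the two integrands. For $0<\psi\le\pi/2$, define $m_0$, $m_1$ and $m_2$ by
\begin{align*}
2\pi m_0(\psi)&=\frac{\psi^2}{\sin^2\psi}-2\psi\cot\psi+1=\Big(\frac{\psi}{\sin\psi}-\cos\psi\Big)^2+\sin^2\psi,\\
2\pi m_1(\psi)&=-2\pi+3\cos\psi+2\psi\Big(\sin\psi+\frac1{\sin\psi}\Big)-\frac{\psi^2\cos\psi}{\sin^2\psi},\\
2\pi m_2(\psi)&=3\sin\psi-2\psi\cos\psi-\frac{\psi^2}{\sin\psi}.
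\end{align*}
Note that $m_1(\pi/2)=0$. Extend the three functions continuously to $(0,\pi)$, making $m_0$ and $m_2$ even and $m_1$ odd about $\pi/2$. Direct differentiation and substitution give
\begin{gather}
m_1'=m_0\Big(\frac2{\sin\psi}-\sin\psi\Big),\qquad m_2'=m_0\cos\psi,\label{ode}\\
m_1\cos\psi+m_2\sin\psi+m_0=\frac2\pi-|\cos\psi|.\label{alg}
\end{gather}
These identities hold on $(0,\pi/2]$, and by symmetry on all of $(0,\pi)$. In particular, $m_1$ and $m_2$ are $C^1$.

We have $m_0\ge0$. By \eqref{ode}, $m_1$ increases from $m_1(0+)=2/\pi-1$ to $1-2/\pi$. Likewise, $m_2$ increases from $m_2(0+)=0$ to $m_2(\pi/2)=(3-\pi^2/4)/(2\pi)$ and then decreases to $0$. Thus
\begin{equation}\label{bds}
|m_1|\le1,\qquad0\le m_2\le1.
\end{equation}

Fix $\eta>0$ and put $r=(|\nabla u|^2+\eta^2)^{1/2}$. Since $r>0$, there are smooth periodic functions $A>0$ and $\psi\in(0,\pi)$ with
\[
u=A\cos\psi,\qquad r=A\sin\psi.
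\]
They satisfy
\begin{equation}\label{polar}
A\nabla\psi=\cos\psi\,\nabla r-\sin\psi\,\nabla u,\qquad|\nabla u|\le A\sin\psi.
\end{equation}
Applying $\frac12\Delta$ to $r^2$ gives Bochner's identity,
\[
r\Delta r+|\nabla r|^2=|\nabla^2u|^2+\nabla u\cdot\nabla\Delta u.
\]
Here $|\nabla r|\le|\nabla^2u|$, $|\nabla u|\le r$ and $\Delta u=\zeta-u$. It follows that
\begin{equation}\label{kato}
\Delta r\ge-r-|\nabla\zeta|.
\end{equation}

Consider the periodic $C^1$ vector field
\[
Z=m_1(\psi)\nabla u+m_2(\psi)\nabla r.
\]
By \eqref{ode} and \eqref{polar},
\[
\operatorname{div}Z=m_1\Delta u+m_2\Delta r+m_0\Big(A|\nabla\psi|^2+\frac{2\nabla\psi\cdot\nabla u}{\sin\psi}\Big).
\]
The bracket is at least $A(|\nabla\psi|^2-2|\nabla\psi|)\ge-A$. Using \eqref{bds}, \eqref{kato} and then \eqref{alg}, we obtain
\begin{align*}
\operatorname{div}Z&\ge-A\big(m_1\cos\psi+m_2\sin\psi+m_0\big)-|\zeta|-|\nabla\zeta|\\
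&=|u|-\frac2\pi A-|\zeta|-|\nabla\zeta|.
\end{align*}
The left side has mean zero, and $A=(u^2+|\nabla u|^2+\eta^2)^{1/2}$. Taking means and letting $\eta\to0$ proves the lemma. \qed

\end{document}
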